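# Exact Lipschitz Learning on Graphs in $\widetilde O(m\sqrt n\log W)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kyng, Rao, Sachdeva and Spielman showed that the lex-minimizer, or absolutely minimal Lipschitz extension, of a partial labeling of a graph can be computed exactly in expected time $\widetilde O(mn)$. We compute it exactly in expected time $\widetilde O(m\sqrt n\log(2W))$ when the edge lengths are integers between $1$ and $W$. The labels may be arbitrary real numbers. The running time depends neither on the labels nor on an accuracy parameter.

## 1 Introduction

Let $G=(V,E,\ell)$ be an undirected graph with $n$ vertices, $m$ edges and positive edge lengths, and let $v_0$ assign real labels to some of its vertices. For an extension $v$ of $v_0$ to all of $V$, list the numbers
$$|v(x)-v(y)|/\ell(x,y),\qquad (x,y)\in E,$$
in decreasing order. The *lex-minimizer* is the extension whose list is lexicographically smallest. Kyng et al. (2015) proposed it for regression on graphs and computed it in expected time $O(n(m+n\log n))$. Their algorithm finds a steepest path between labeled vertices, interpolates along it, and repeats. There can be $\Theta(n)$ paths, and each requires a search of the whole graph.

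### 1.1 Contributions

**Theorem 1.1.** *Suppose that the edge lengths are integers in $[1,W]$ and that every component of $G$ contains a labeled vertex. For arbitrary real labels, the exact lex-minimizer can be computed in expected time $\widetilde O(m\sqrt n\log(2W))$.*

Here $\widetilde O$ hides only powers of $\log n$. As in Kyng et al. (2015), arithmetic operations and comparisons take unit time. The algorithm never rounds a real number, and its output is always correct.

The theorem saves a factor of $\sqrt n$, up to logarithms, on unweighted graphs and graphs with polynomially bounded integer lengths, at every density. The saving is polynomial as long as $\log W\le n^{1/2-\Omega(1)}$. We do not improve the earlier bound for unrestricted real lengths or for directed graphs.

The obstacle to exactness is the number of scales. Take an unweighted path $x_0,x_1,\dots$ with $x_0$ labeled $1$, and join every other $x_i$ to a vertex labeled $0$. The lex-minimizer equals $2^{-i}$ at $x_i$. A method that reads the graph once per bit of accuracy therefore needs $\Omega(n)$ passes to be exact. Our proof has three ingredients.

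**Critical scales.** Every vertex has only $O(\log n)$ scales at which it is on the smaller side of a split between nearly tied vertices (Section 3.3).

**A local search for steep paths.** The search either finishes within a given budget or certifies that a comparable number of ties break (Section 4.1).

**Lazy intervals.** We maintain an interval around each unknown value, just accurately enough to reveal steepest paths with few vertices. The local search finds the others (Section 4.2).

### 1.2 Relation to Prior Work

Lazarus et al. (1999) introduced the steepest-path method for unweighted graphs. The bound of Kyng et al. (2015) is the best published one we know for the exact problem, up to logarithms, even with unit lengths. We use their steepest-path routine as a black box. For the iterative averaging method on unweighted graphs, Amir et al. (2025) proved that $O(n^3\log(n/\epsilon))$ vertex updates give error $\epsilon$.

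Minimum balancing is a closely related lexicographic problem. Young et al. (1991) solve it in time $O(mn+n^2\log n)$ by sweeping a parameter, as we do. Orlin and Végh (2020) solve a constant-factor relaxation of it in time $O(m\sqrt n\log n)$.

Several of our tools adapt known ideas. The intervals are lazy versions of the extensions of McShane (1934) and Whitney (1934). Allowing a small error per edge on paths with few edges is standard for dynamic shortest paths (Bernstein, 2009; see also Górkiewicz and Karczmarz, 2025). Our local search is a front-to-front bidirectional search (de Champeaux and Sint, 1977). Chen et al. (2017) analyzed bidirectional search through vertex covers, and Haeupler et al. (2012) used balanced two-way search for cycle detection. Our payment rule is that of Bar-Yehuda and Even (1981), and we batch comparisons as in Megiddo (1983). Charging each item for only $O(\log n)$ scales is familiar from minimum-cost flow (Orlin, 1993).

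## 2 Notation and Basic Definitions

**Graphs.** We treat components separately, so assume that $G$ is simple and connected with $n\ge2$. Set
$$D=nW,\qquad K=256D^5,\qquad B=m/\lceil\sqrt n\rceil .$$
Every simple path or cycle has length at most $D$. The **weight** of a vertex is $\mu(x)=\deg(x)+m/n$. The total weight is $3m$, and a set of weight $O(B)$ has $O(\sqrt n)$ vertices.

**Slopes.** Let $v^*$ be the lex-minimizer. For an edge $e=(x,y)$, put $\gamma(e)=|v^*(x)-v^*(y)|/\ell(e)$. The **slope** $\sigma(x)$ is the largest $\gamma(e)$ over edges at $x$.

**Paths.** Given a partial assignment $v$, the vertices that have values are **terminals** and the others are **free**. A **free path** is a walk $P$ from a terminal $s$ to a terminal $t$ whose interior is nonempty and free. Its **gradient** is $\nabla P=(v(s)-v(t))/\ell(P)$. Let $\beta^*$ be the largest such gradient, or $0$ if no vertex is free. A steepest path of positive gradient is simple. To **fix** it is to make its interior vertices terminals by linear interpolation.

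**Known results.** We use three published facts.

**Fact 2.1** (Kyng et al., 2015, Theorem 3.10). *Every unlabeled vertex $x$ has neighbors $x^+,x^-$ with $v^*(x^\pm)=v^*(x)\pm\sigma(x)\ell(x,x^\pm)$.*

**Fact 2.2** (Kyng et al., 2015, Theorem 4.4). *In a graph with positive lengths, a steepest free path can be found in expected time $O(m+n\log n)$.*

Their paths may pass through terminals, in which case we keep a steepest piece. Applying Fact 2.2 to the edges incident to a set $X$ of free vertices gives a steepest free path with interior in $X$, if there is one, in time $\widetilde O(\mu(X))$. This is our only use of randomness. All times below are expected times.

**Fact 2.3** (Overmars and van Leeuwen, 1981). *The upper or lower envelope of $N$ lines can be kept in a balanced search tree at a cost of $O(\log^2N)$ per insertion or deletion.*

## 3 Structural Properties of Lex-Minimizers

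The proofs for this section are in Appendix A.

### 3.1 States

A **state** consists of a partial assignment $v$ extending $v_0$, a number $\alpha\ge0$, and an interval $[\mathsf{lo}(x),\mathsf{hi}(x)]$ for each vertex. At a terminal the interval is $\{v(x)\}$. The **width** of $x$ is $\omega(x)=\mathsf{hi}(x)-\mathsf{lo}(x)$, and we write $\mathsf{lag}(x)=\alpha-\sigma(x)$.

The state is **valid** if $v^*$ extends $v$ and every free $x$ satisfies
$$\mathsf{lag}(x)\ge0,\qquad \mathsf{lo}(x)+\mathsf{lag}(x)\le v^*(x)\le\mathsf{hi}(x)-\mathsf{lag}(x).$$
In particular, $\omega(x)\ge2\,\mathsf{lag}(x)$.

**Lemma 3.1.** *The following hold in a valid state.*

1. *$\beta^*$ is the largest slope of a free vertex, and every edge of a steepest free path has $\gamma=\beta^*$. Validity is preserved by lowering $\alpha$ to any value at least $\beta^*$, and by fixing a steepest free path of positive gradient.*
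2. *For a free $x$ and a neighbor $y$, validity is preserved by lowering $\mathsf{hi}(x)$ to $\mathsf{hi}(y)+\alpha\ell(x,y)$, and by raising $\mathsf{lo}(x)$ to $\mathsf{lo}(y)-\alpha\ell(x,y)$.*
3. *In time $\widetilde O(m)$ we can shrink the intervals, preserving validity, so that both endpoints lie within $D\,\mathsf{lag}(x)$ of $v^*(x)$ for every free $x$.*

We call the last operation a **refresh**. After a refresh,
$$2\,\mathsf{lag}(x)\le\omega(x)\le2D\,\mathsf{lag}(x).\tag{1}$$

### 3.2 Frames

Take a refreshed valid state with $\alpha=a$, and a number $\Gamma>0$. The **frame with window $\Gamma$** consists of a graph $H$ on the free vertices and an integer function $p$ on them. Its **floor** is $f=\max(a-\Gamma,0)$. A free vertex is **active** if its width is at most $2D\Gamma$ when the frame is built.

- If $a\le16D^3\Gamma$, the frame is **flat**. Then $H$ has all edges between free vertices, and $p=0$.
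- Otherwise the frame is **layered**. Then $H$ has the edges $(x,y)$ between active vertices with $\mathsf{hi}(x)-\mathsf{hi}(y)\ge(a-2D\Gamma)\ell(x,y)$. We require $p(x)-p(y)=\ell(x,y)$ on each such edge.

**Lemma 3.2.** *The function $p$ exists, and the frame can be built in time $O(m)$. Every free vertex of slope at least $f$ is active. Every edge between free vertices with $\gamma\ge f$ belongs to $H$.*

We regard $H$ as undirected. For distinct $y,z$ in one component of $H$, define
$$\rho(y,z)=\max\{1,|p(y)-p(z)|\},\qquad \rho(y,y)=0 .$$
This is a metric on the component. It is at most the distance in $H$, and hence at most $D$.

The frame stays unchanged when further vertices are fixed. An **$H$-path** is a free path whose edges between free vertices all lie in $H$. By Lemmas 3.1 and 3.2, in any later valid state,
$$\beta^*>f\quad\Longrightarrow\quad\text{every steepest free path is an $H$-path.}\tag{2}$$

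### 3.3 Critical Scales

The following notions are used only in the analysis. Give each edge $(x,y)$ of $G$ the nonnegative cost $\sigma(x)+\sigma(y)-2\gamma(x,y)$. Let $\kappa$ be the resulting shortest-path pseudometric, and let $b(x,r)$ count the vertices within $\kappa$-distance $r$ of $x$.

An integer $k$ is **critical** for $x$ if
$$b(x,2^{k+2})\ge2\,b(x,2^{k-2})\qquad\text{or}\qquad 2^k\le\sigma(x)<2^{k+1}.$$
Let $N_k$ be the total weight of the vertices for which $k$ is critical. Let $N[r,r']$ be the sum of $N_k$ over $r\le2^k\le r'$. For a given $x$, the first condition holds at most $\log_2n$ times in each residue class modulo $4$. Hence
$$\sum_kN_k\le3m(4\log_2n+1).\tag{3}$$

**Lemma 3.3.** *Let $y\ne z$ lie in one component of a frame with window $\Gamma$, and let $\sigma_0=\min\{\sigma(y),\sigma(z)\}$. Suppose that*
$$v^*(y)-v^*(z)\ge\sigma_0\,\rho(y,z)+\epsilon$$
*for some $\epsilon>0$. Then some $k$ with $\epsilon/(4D)\le2^k\le32D^4\Gamma$ is critical for $y$ or for $z$.*

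## 4 Algorithms

We state the guarantees of three subroutines and then deduce Theorem 1.1. Appendix B describes the subroutines in full and proves the guarantees.

### 4.1 Local Search

After $\widetilde O(m)$ preprocessing of a frame, we can fix a vertex $x$, or undo this, in time $\widetilde O(\mu(x))$. We can also answer the following query, whether or not the current state is valid.

**Lemma 4.1.** *For $\theta\ge0$ and $Q\ge B$, the procedure* Search$(\theta,Q)$ *runs in time $\widetilde O(Q)$ and gives one of three answers.*

- **Clear:** *no $H$-path has gradient greater than $\theta$.*
- **Path:** *a free path of gradient greater than $\theta$ that is at least as steep as every $H$-path.*
- **Overflow:** *there are nonnegative payments, totaling at least $Q$, on ordered pairs $(y,z)$ of free vertices in a common component of $H$. Each vertex $x$ carries at most $\mu(x)$ as a first member and at most $\mu(x)$ as a second member. For each paid pair there are simple paths through free vertices from a terminal $s$ to $y$ and from $z$ to a terminal $t$, of lengths $d,d'$, with*
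$$v(s)-v(t)>\theta\,(d+\rho(y,z)+d').\tag{4}$$

### 4.2 Zooming In

In a refreshed valid state, let $\Gamma$ be the least number such that the free vertices of width at most $\Gamma$ have total weight at least $B$. Suppose that $\Gamma>0$, and set $\delta=\Gamma/(4DK)$.

The procedure Zoom builds the frame with window $\Gamma$ and lowers $\alpha$ until it is close to the slopes of many vertices. It has a search budget $Q$, which starts at $B$ and may double. Between refreshes it shrinks single intervals using Lemma 3.1(2). We call such an operation an **update** if it is not later undone.

**Lemma 4.2.** *Started at $\alpha=a$,* Zoom *ends in a valid state. Let $Q$ be its final budget.*

1. *Either it ends with $\alpha=0$, or it ends with $\alpha\le a-K\delta$ and initially free vertices of total weight at least $B$ have slope at least $\alpha-\delta/2$.*
2. *$Q\le6m$ and $Q\le2B+4N[\delta/(16D^2),\,32D^4\Gamma]$.*
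3. *Only active vertices are updated. An update of $x$ reduces $\omega(x)$ by at least $\max\{\omega(x),\delta\}\,B/(4Q)$.*
4. *If it fixes $n'$ vertices and updates each $x$ a total of $T(x)$ times, its running time is $\widetilde O\big((m+Bn')\log D+\sum_x\mu(x)T(x)\big)$.*

### 4.3 Peeling

Zoom crosses only $O(\log D)$ scales. The procedure Peel can cross any number of them, provided that few ties break. It refreshes the state and builds the frame with window $\delta$.

**Lemma 4.3.** Peel *ends in a valid state, and takes time $\widetilde O(m+Bn')$ if it fixes $n'$ vertices. Either it lowers $\alpha$ to the floor of its frame, or it makes payments totaling at least $B$ on pairs $y\ne z$ in a common component of the frame. Each vertex $x$ takes part in payments totaling at most $\mu(x)$. For the final value of $\alpha$, every paid pair satisfies*
$$v^*(y)-v^*(z)\ge\alpha\,\rho(y,z).$$

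### 4.4 Exact Lex-minimization

> **Algorithm 1: ExactLex**
>
> 1. Set $v=v_0$ and $\alpha=\beta^*$. Give every free vertex the interval $(-\infty,\infty)$.
> 2. While $\alpha>0$ and the free vertices have weight at least $B$, perform a *round*:
>    - Refresh and compute $\Gamma$.
>    - If $\Gamma=0$, make every free vertex $x$ of width $0$ a terminal with value $\mathsf{hi}(x)$.
>    - Otherwise run Zoom. If $\alpha$ is still positive, run Peel with the same $\delta$.
> 3. Fix steepest free paths using Fact 2.2 until $\beta^*=0$. Then copy values from the terminals to the remaining free vertices by a graph search.

The state is valid after every round. When $\beta^*=0$, every free vertex has slope $0$ and so has the same value as its neighbors. The output is therefore $v^*$.

**Lemma 4.4.** *There are $O(\sqrt n\log n)$ rounds.*

**Proof.** A round with $\Gamma=0$ fixes weight at least $B$. So does a round in which Peel reaches a positive floor: the vertices in Lemma 4.2(1) then have slope greater than $\alpha$, and must be terminals. Every other round, except possibly the last, pays at least $B$ in Peel. It suffices to bound all these payments by $O(m\log n)$.

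Suppose the $i$th call to Peel has window $\delta_i$ and lowers $\alpha$ from $a_i$ to $a_i'$. Lemma 4.2(1) gives
$$a_j\le a_i'-K\delta_j\qquad(j>i).\tag{5}$$

Consider a pair $(y,z)$ paid in call $i$. If one of its members is not free at the start of any later call, charge the payment to that member. A vertex is charged in this way in only one call, so these charges total at most $3m$.

Otherwise let $\epsilon=a_i'-\min\{\sigma(y),\sigma(z)\}$. If either member is free at the start of a call $j>i$, its slope is at most $a_j$, and (5) gives $\epsilon\ge K\delta_j$. In particular $\epsilon>0$. Since $\rho(y,z)\ge1$, Lemma 3.3 applies. It gives $w\in\{y,z\}$ and an integer $k$ critical for $w$ with
$$\epsilon/(4D)\le2^k\le32D^4\delta_i .$$
Charge the payment to $(w,k)$. If $w$ is free at the start of a later call $j$, then $2^k\ge K\delta_j/(4D)>32D^4\delta_j$, so $(w,k)$ is not charged in call $j$. Thus $(w,k)$ is charged in just one call, and by at most $\mu(w)$. The bound follows from (3). ∎

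**Lemma 4.5.** *Each vertex is updated $O(\sqrt n\log n\log D)$ times in total.*

**Proof.** An active vertex has width at most $2D\Gamma=8D^2K\delta$. By Lemma 4.2(3), one call to Zoom updates it $O((Q/B)\log D)$ times. This is $O(\sqrt n\log D)$, so we may ignore the last call in which a given vertex $x$ is active.

In every earlier call in which $x$ is active, it is still free at the end and $\alpha>0$. By Lemma 4.2(1) and (1), at the start of that call
$$\Gamma/(4D)=K\delta\le\mathsf{lag}(x)\le D\Gamma .$$
Put the call in group $j$ if this lag lies in $[D^j,D^{j+1})$. By Lemma 4.2(2), there is an absolute constant $c$ such that every call in group $j$ has
$$Q/B\le h_j:=2+4N[D^{j-c},D^{j+c}]/B .$$

Widths never increase. The width of $x$ is at most $2D^{j+2}$ at the start of the group's first call, and at least $2D^j$ at the start of its last call. Each update in between multiplies it by at most $1-1/(4h_j)$. There are therefore $O(h_j\log D)$ such updates, and the group's last call adds $O(h_j\log D)$ more.

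There are no more nonempty groups than rounds, and each $N_k$ contributes to $O(1)$ of the numbers $h_j$. By Lemma 4.4 and (3), the sum of $h_j$ over nonempty groups is $O(\sqrt n\log n)$. ∎

**Proof of Theorem 1.1.** Sum the running times in Lemmas 4.2 and 4.3, using Lemmas 4.4 and 4.5. The numbers $n'$ add up to at most $n$, and Step 3 costs $\widetilde O(m+nB)$. The total is
$$\widetilde O\big((m\sqrt n+nB)\log D\big)=\widetilde O\big(m\sqrt n\log(2W)\big).\qquad∎$$

**Conclusion.** For polynomially bounded integer lengths, exact lex-minimization costs no more than $\widetilde O(\sqrt n)$ passes over the graph, however many scales the solution has. It would be interesting to remove the dependence on $W$, or to reach nearly linear time.

## Appendix A: Proofs of the Structural Properties

**Proof of Lemma 3.1.** (1) Let $\bar\sigma$ be the largest slope of a free vertex. Every edge of a free path has a free endpoint, so the path has gradient at most $\bar\sigma$. Equality forces $v^*$ to fall at rate $\bar\sigma$ on every edge, so that interpolation reproduces $v^*$.

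It remains to attain equality. If $\bar\sigma=0$, go from a terminal to a free neighbor and back. Otherwise start at a free vertex of slope $\bar\sigma$ and repeatedly apply $x\mapsto x^+$. Every free vertex reached has slope $\bar\sigma$. Values strictly increase, so we reach a terminal. Doing the same with $x\mapsto x^-$ completes a free path of gradient $\bar\sigma$. Finally, lowering $\alpha$ only decreases the lags.

(2) Since $\ell(x,y)\ge1$,
$$\mathsf{hi}(y)+\alpha\ell(x,y)\ge v^*(x)+\mathsf{lag}(x)\,\ell(x,y)\ge v^*(x)+\mathsf{lag}(x).$$
The lower endpoint is symmetric.

(3) Apply the operations in (2) until none changes an interval. This takes two runs of Dijkstra's algorithm.

We claim that some simple path $P$ from $x$ through free vertices to a terminal $t$ has $v(t)\le v^*(x)-\sigma(x)\ell(P)$. If $\sigma(x)>0$, repeatedly apply $x\mapsto x^-$. Slopes do not decrease along this path. If $\sigma(x)=0$, follow a simple path toward a terminal until first meeting a terminal or a vertex of positive slope. The value of $v^*$ is constant up to that point, and we continue from there as before.

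Hence $\mathsf{hi}(x)\le v(t)+\alpha\ell(P)\le v^*(x)+D\,\mathsf{lag}(x)$. The bound on $\mathsf{lo}(x)$ is symmetric. ∎

**Proof of Lemma 3.2.** A free vertex of slope at least $f$ has lag at most $\Gamma$, so it is active by (1). Nothing more is needed for a flat frame.

Suppose the frame is layered. If an edge between free vertices has $v^*(x)-v^*(y)\ge(a-\Gamma)\ell(x,y)$, then both ends are active, and
$$\mathsf{hi}(x)-\mathsf{hi}(y)\ge(a-\Gamma)\ell(x,y)-D\Gamma\ge(a-2D\Gamma)\ell(x,y).$$
So the edge is in $H$. Conversely, active vertices have width at most $2D\Gamma$. Thus every edge of $H$, oriented as in the definition, satisfies
$$a-4D\Gamma\le\frac{v^*(x)-v^*(y)}{\ell(x,y)}\le a.\tag{6}$$

Let $q$ be the length of a simple cycle of $H$, with each edge signed by this orientation. Summing the changes of $v^*$ around the cycle gives $a|q|\le4D^2\Gamma<a$. As $q$ is an integer, it is $0$. So $p$ exists and is found by a graph search. ∎

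**Proof of Lemma 3.3.** Write $r=\kappa(y,z)$. We first show that if $2^k\le r<2^{k+1}$, then $k$ is critical for $y$ or $z$. The balls of radius $2^{k-2}$ about $y$ and $z$ are disjoint, and both lie in the ball of radius $2^{k+2}$ about either vertex. So $k$ is critical for the center of the smaller ball.

Take a simple path of cost $r$ from $y$ to $z$. Along it, the alternating sequence of vertex slopes and edge values $\gamma$ has total variation $r$. Every $\gamma$ on the path is therefore within $r$ of $\sigma_0$. Let $q$ be the length of the path, counting an edge negatively if $v^*$ increases along it. Then $q$ is an integer, $|q|\le D$, and
$$|v^*(y)-v^*(z)-\sigma_0q|\le rD.\tag{7}$$

Suppose the frame is flat. Each edge of $H$ costs at most $2a$, so $\max\{\sigma_0,r\}\le2na\le32D^4\Gamma$. By (7), $\epsilon\le(\sigma_0+r)D$, so $\max\{\sigma_0,r\}\ge\epsilon/(2D)$. The integer $k=\lfloor\log_2\max\{\sigma_0,r\}\rfloor$ has the required properties.

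Suppose the frame is layered. By (6), each edge of $H$ costs at most $8D\Gamma$, so $r\le8D^2\Gamma$. Also $a-4D\Gamma\le\sigma_0\le a$. Summing (6) along a simple path of $H$ gives
$$\big|v^*(y)-v^*(z)-\sigma_0\,(p(y)-p(z))\big|\le4D^2\Gamma .$$
Comparing this with (7),
$$\sigma_0\,\big|q-(p(y)-p(z))\big|\le8D^3\Gamma+4D^2\Gamma<a-4D\Gamma\le\sigma_0 .$$
By integrality, $q=p(y)-p(z)\le\rho(y,z)$. Now (7) and the hypothesis give $r\ge\epsilon/D$. Take $k=\lfloor\log_2r\rfloor$. ∎

## Appendix B: Description and Analysis of the Algorithms

### B.1 Preprocessing a Frame

Let $p_1<\dots<p_j$ be the values of $p$ on a component of $H$. Create **hubs** $c_1,\dots,c_j$ at positions $p(c_i)=p_i+\frac12$, and arrange them in a balanced binary search tree. **Link** each vertex $x$ with $p(x)=p_i$ to $c_i$, to $c_{i-1}$ if it exists, and to all their ancestors. The link from $x$ to $c$ has length $|p(x)-p(c)|$.

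A **node** is a hub or a free vertex. We also regard each free vertex as linked to itself with length $0$. Each vertex is linked to at most $\Delta=O(\log n)$ nodes.

The least total length of links from $y$ and $z$ to a common node is $\rho(y,z)$. It is clearly no smaller. If $p(y)=p_i>p_{i'}=p(z)$, the lowest common ancestor of $c_{i'}$ and $c_{i-1}$ attains it. If $y\ne z$ both have value $p_i$, then $c_i$ attains it.

An edge from a terminal $s$ to a free vertex $y$ places an **entry** $(w,d)$ in every node linked to $y$. Here $w=v(s)$, and $d$ is $\ell(s,y)$ plus the link length. We say that $y$ **owns** the entry. Using Fact 2.3, each node $c$ maintains the two envelopes
$$E_c^+(\theta)=\max(w-\theta d),\qquad E_c^-(\theta)=\min(w+\theta d)$$
over its entries.

**Lemma B.1.** *Let $J$ be a graph on a set of nodes, with positive edge lengths and size $M$. For each entry $(w,d)$ of each of its nodes, attach a terminal of value $w$ to that node by an edge of length $d$. A steepest free path of the resulting graph can be found in time $\widetilde O(M)$.*

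**Proof.** We may assume there is an entry, so the largest gradient $\beta$ is nonnegative. For $\theta\ge0$, we have $\beta>\theta$ exactly when
$$E_c^+(\theta)-E_{c'}^-(\theta)>\theta\operatorname{dist}_J(c,c')$$
for some $c,c'$. One run of Dijkstra's algorithm decides this.

Locate $\beta$ in all the envelopes by descending their search trees simultaneously. At each of the $O(\log n)$ levels, sort the $O(M)$ breakpoints being examined and locate $\beta$ among them with $O(\log M)$ decisions.

From each envelope keep one entry that attains it at $\beta$. Replacing the two end entries of a steepest path by the kept ones leaves its gradient at least $\beta$. Fact 2.2 now applies to a graph of size $O(M)$. ∎

The **key** of a node is the largest value of $(w-w')/(d+d')$ over two of its entries. It exceeds $\theta$ exactly when $E_c^+(\theta)>E_c^-(\theta)$. Lemma B.1 computes a key in polylogarithmic time, and we keep all keys in a heap. Building this structure takes time $\widetilde O(m)$. Fixing a vertex $x$, or undoing that, takes time $\widetilde O(\mu(x))$.

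### B.2 Search

Each free vertex has a forward and a backward balance, both initially equal to its weight. It also has labels
$$F^+(y)=\max_s\{v(s)-\theta\ell(s,y)\},\qquad F^-(y)=\min_s\{v(s)+\theta\ell(s,y)\},$$
where $s$ ranges over its terminal neighbors. If there are none, the labels are $-\infty$ and $+\infty$.

To **expand $y$ forward** is to raise $F^+(y')$ to at least $F^+(y)-\theta\ell(y,y')$ for each free $H$-neighbor $y'$ not yet expanded forward. Backward expansion lowers $F^-$ symmetrically.

A pair $(y,z)$ of free vertices in one component is **eligible** if $y$ has not been expanded forward and $z$ has not been expanded backward. We allow $y=z$. The **excess** of the pair is $F^+(y)-F^-(z)-\theta\rho(y,z)$.

> **Algorithm 2: Search$(\theta,Q)$**
>
> 1. While some eligible pair has positive excess:
>    - Choose an eligible $(y,z)$ of largest excess.
>    - Pay the smaller of $y$'s forward balance and $z$'s backward balance, deducting it from both.
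>    - If the payments total at least $Q$, answer Overflow.
>    - Expand $y$ forward if its forward balance is $0$. Expand $z$ backward if its backward balance is $0$.
> 2. Find a steepest free path whose interior consists of expanded vertices. Return it if its gradient exceeds $\theta$. Otherwise answer Clear.

**Proof of Lemma 4.1.** Call a walk from a terminal $s$ an *approach* if its remaining vertices are free and are joined by edges of $H$. Its value is $v(s)$ minus $\theta$ times its length. Every finite label $F^+(y)$ is the value of a simple approach to $y$, and the analogous statement holds for $F^-$. Positive excess therefore gives (4). This proves the claims about Overflow.

We show by induction that when $y$ is expanded forward, $F^+(y)$ is at least the value of every approach to $y$. Let $(y,z)$ be the chosen pair, and let $y'$ be the first free vertex of the approach not yet expanded forward. By induction, $F^+(y')$ is at least the value of the prefix ending at $y'$. The pair $(y',z)$ is eligible, so maximality and the triangle inequality give
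$$F^+(y)\ge F^+(y')-\theta\rho(y',y).$$
The rest of the approach has length at least $\rho(y',y)$, which proves the claim. The backward statement is symmetric.

Suppose we reach Step 2, and an $H$-path $P$ from $s$ to $t$ with $\nabla P>\theta$ has an interior vertex expanded in neither direction. Let $y$ be its first interior vertex not expanded forward, and $z$ its last not expanded backward. Then $y$ comes no later than $z$. By the claim, $(y,z)$ has excess at least $v(s)-v(t)-\theta\ell(P)>0$, a contradiction. So Step 2 considers every such path, and its answer is correct.

To implement Step 1, we modify the envelopes temporarily. A forward expansion of $y$ deletes the entries it owns from the upper envelopes. It also inserts entries for the extended approaches to its neighbors, owned by those neighbors. A backward expansion does the same to the lower envelopes. The largest excess is then the largest value of $E_c^+(\theta)-E_c^-(\theta)$ over all nodes. We keep these values in an auxiliary heap, which holds the nodes whose initial key exceeds $\theta$ and the nodes modified since.

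If at least $\Delta Q$ nodes have initial key above $\theta$, we stop after listing $\lceil\Delta Q\rceil$ of them and answer Overflow. Each listed node supplies a pair of positive excess, on which we pay $1/\Delta$. A vertex then carries at most $1\le\mu(x)$ in each role.

An expansion of $x$ costs $\widetilde O(\mu(x))$, and the expansions have total weight less than $2Q$. Both steps, and restoring the envelopes, therefore take time $\widetilde O(Q)$. ∎

### B.3 Zoom

Call a vertex **ripe** if it was free at the start of the call and now has width at most $\delta$. This includes the vertices fixed during the call. Put
$$h=Q/B,\qquad \tau(x)=\frac{\max\{\omega(x),\delta\}}{4h}.$$
For every active free $x$ and every neighbor $y$, keep the two numbers
$$\frac{\mathsf{hi}(x)-\mathsf{hi}(y)-\tau(x)}{\ell(x,y)},\qquad\frac{\mathsf{lo}(y)-\mathsf{lo}(x)-\tau(x)}{\ell(x,y)}\tag{8}$$
in a heap, and let $\phi$ be the largest of them. Also maintain a steepest free path $P$ with ripe interior, taking $\nabla P=-\infty$ if there is none.

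A **step** computes $\lambda=\max\{\phi,\nabla P,f\}$ and lowers $\alpha$ to its **target** $\min\{\alpha,\lambda\}$. It then does the first of the following that applies.

- If $\lambda=f$, it does nothing further.
- If $\lambda=\nabla P$, it fixes $P$.
- Otherwise it applies the operation of Lemma 3.1(2) that corresponds to the largest number in (8). Since $\alpha\le\phi$, this reduces $\omega(x)$ by at least $\tau(x)$.

A step is **final** if $\lambda=f$ or if it brings the ripe weight to at least $B$. Its **cost** is the weight of the vertices it fixes or shrinks, plus $B$ if it fixes a path or makes a vertex ripe. Only in those two cases must $P$ be recomputed, and we recompute it only while the ripe weight is below $B$. With a log of changes, a step can be performed, undone or redone in time $\widetilde O(1+\text{cost})$.

A step from a valid state is **sound** if its target is at least $\beta^*$. Sound steps preserve validity by Lemma 3.1. In particular, a path fixed by a sound step has gradient at least the target, so it is steepest.

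**Lemma B.2.** *If the step from a valid state is not sound, every steepest free path has more than $h$ interior vertices.*

**Proof.** Since $\alpha\ge\beta^*$, we have $\lambda<\beta^*$. Suppose a steepest free path has interior $x_1,\dots,x_q$ with $q\le h$. These vertices have slope $\beta^*>f$, so they are active. Let $M=\max\{\delta,\omega(x_1),\dots,\omega(x_q)\}$.

All the numbers in (8) are less than $\beta^*$. Sum the resulting inequalities for $\mathsf{hi}$ from $x_i$ to the lower terminal, and those for $\mathsf{lo}$ from $x_i$ to the upper terminal. The terminal values cancel against $\beta^*$ times the length of the path, leaving
$$\omega(x_i)\le\frac{(q+1)M}{4h}\le\frac M2 .$$
Hence $M=\delta$ and the interior is ripe. This gives $\lambda\ge\nabla P\ge\beta^*$, a contradiction. ∎

We perform steps speculatively, in blocks. Starting from a valid state, a **block** performs non-final steps for as long as their total cost stays at most $Q$. It then plans one more step without performing it. Number these steps $1,\dots,q$, and let their targets be $\alpha_1\ge\dots\ge\alpha_q$.

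**Test $i$** is run in the state after step $i-1$. It passes if both of the following hold:

- Search$(\alpha_i,Q)$ answers Clear.
- For every $j<i$, each edge that lost its last free endpoint in step $j$ has absolute gradient at most $\alpha_j$ under the current assignment.

A test takes time $\widetilde O(Q)$, including the time to move to that state. Test $0$ passes by convention.

**Lemma B.3.** *If test $i$ passes, then steps $1,\dots,i$ are sound.*

**Proof.** Suppose step $j\le i$ is the first unsound one. The state before it is valid and has $\beta^*>\alpha_j\ge f$. By (2), it has an $H$-path of gradient greater than $\alpha_j$. Cut this path at the terminals present after step $i-1$. Each piece is either an $H$-path of that later state, or a single edge that lost its last free endpoint in one of the steps $j,\dots,i-1$. The test shows that every piece has gradient at most $\alpha_j$, a contradiction. ∎

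> **Algorithm 3: Zoom**
>
> Build the frame with window $\Gamma$ and set $Q=B$. While $\alpha>0$ and the ripe weight is below $B$:
>
> 1. Run a block. If test $q$ passes, perform step $q$ and begin the next iteration.
> 2. By bisection, find $i$ such that test $i-1$ passes and test $i$ fails. Return to the state after step $i-1$.
> 3. Take $\theta=\alpha_i$ and the answer that Search gave in test $i$.
> 4. Act on the answer:
>    - *Path:* lower $\alpha$ to its gradient, fix it, and begin the next iteration.
>    - *Clear:* set $\alpha=\theta$.
>    - *Overflow:* set $\theta_0=\theta$.
> 5. If $\alpha-\theta_0>\delta/(12D^2)$, set $\theta=(\alpha+\theta_0)/2$, call Search$(\theta,Q)$, and return to Line 4.
> 6. Refresh. If the ripe weight is still below $B$, double $Q$ and rebuild the heap and $P$.

**Proof of Lemma 4.2.** By Lemma B.3, all the steps we keep are sound. In Line 2, the soundness of steps $1,\dots,i-1$ implies the edge condition of test $i$. The answer in Line 3 is therefore Path or Overflow, and $\theta_0$ is defined whenever Line 5 is reached.

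Every query has $\theta\ge f$. By (2), Clear implies $\beta^*\le\theta$, and a returned path is steepest. Thus Lines 4–6 preserve validity.

*Part 1.* Suppose the call ends with $\alpha>0$, so the ripe vertices have weight at least $B$. A free ripe vertex has lag at most $\delta/2$, and a vertex fixed during the call has slope at least the final $\alpha$. So every ripe vertex has slope at least $\alpha-\delta/2$.

By the choice of $\Gamma$, some ripe $x$ had initial width at least $\Gamma$. By (1), $a-\sigma(x)\ge\Gamma/(2D)=2K\delta$. Hence $a-\alpha\ge2K\delta-\delta/2\ge K\delta$.

*Part 2.* Consider a doubling from $Q'$ to $2Q'$. Search$(\theta_0,Q')$ answered Overflow for the current assignment, so $Q'\le\mu(V)=3m$. The ripe weight after the refresh is below $B$. Hence at least $Q'-B$ is paid on pairs $(y,z)$ in which $y$ is not ripe.

Take such a pair. If $y=z$, then (4) and the refresh would give $\omega(y)\le2D(\alpha-\theta_0)\le\delta$. So $y\ne z$. By (1), $\mathsf{lag}(y)>\delta/(2D)$. Every edge with a free endpoint has $\gamma\le\alpha$, so (4) gives
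$$\begin{aligned}
v^*(y)-v^*(z)&\ge v(s)-v(t)-\alpha(d+d')\\
&\ge\alpha\rho(y,z)-3D(\alpha-\theta_0)\\
&\ge\sigma(y)\rho(y,z)+\delta/(4D).
\end{aligned}$$
By Lemma 3.3, one member of the pair has a critical $k$ with $\delta/(16D^2)\le2^k\le32D^4\Gamma$. Each vertex carries at most twice its weight. Therefore
$$Q'-B\le2N[\delta/(16D^2),\,32D^4\Gamma].$$
Apply this to the last doubling, if there is one.

*Part 3* follows from the definition of a step, since $Q$ only increases.

*Part 4.* Only $O(\sqrt n)$ kept steps make a vertex ripe. The kept steps therefore have total cost
$$C=O\Big(m+Bn'+\sum_x\mu(x)T(x)\Big).$$
We bound the iterations according to the line in which they end.

An iteration ending in Line 1 either keeps steps of total cost more than $Q$, or performs a final step. A sound final step ends the call. This is clear unless $\lambda=f$. In that case the ripe weight is below $B$, so some vertex of initial width at most $\Gamma$ is still free. Then $f\ge\beta^*\ge a-\Gamma/2$, which forces $f=0$. These iterations therefore take time $\widetilde O(C+m)$ in total.

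In any other iteration, Line 5 halves an interval of initial length at most $\Gamma$, so it runs $O(\log D)$ times. The iteration spends time $\widetilde O(Q\log D)$ on speculation and searches.

If it ends by fixing a path in Line 4, then $\beta^*>\alpha_i$, so step $i$ was unsound. By Lemma B.2, the path has more than $Q/B$ interior vertices. These iterations take time $\widetilde O(m+Bn'\log D)$ in total.

Finally, Line 6 either doubles $Q$ or ends the call. It is reached $O(\log n)$ times, and each such iteration takes time $\widetilde O(m\log D)$. ∎

### B.4 Peel

Every free vertex starts **closed**, with a balance equal to its weight, and may later become **open**. The **relaxed graph** has the terminals, the free vertices and the hubs as its vertices, with hubs counted as free. Its edges are:

- all edges of $G$ between a terminal and a free vertex;
- the edges of $H$ between free vertices, at least one of which is open;
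- the links from closed free vertices to hubs.

> **Algorithm 4: Peel**
>
> Refresh, and build the frame with window $\delta$ and floor $f$. Repeat:
>
> 1. Find a steepest free path $P$ of the relaxed graph. Let $\beta=\nabla P$, or $\beta=0$ if there is none.
> 2. If $\beta\le f$, set $\alpha=f$ and stop. Otherwise set $\alpha=\min\{\alpha,\beta\}$.
> 3. If $P$ contains no hub, fix it.
> 4. Otherwise let $y$ be the vertex before its first hub, and $z$ the vertex after its last hub. Pay the smaller of their balances, deducting it from both. Stop if the payments total at least $B$. If they do not, open each of $y,z$ whose balance is $0$.

**Proof of Lemma 4.3.** An edge of $H$ between closed vertices can be replaced by two links of no greater total length. By (2), it follows that $\beta^*\le\max\{\beta,f\}$. So Line 2 preserves validity. In Line 3, $P$ is a free path of $G$ with gradient at least $\beta^*$, so fixing it also preserves validity.

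In Line 4, $P$ is simple, so $y\ne z$. The function $p$ changes by at most the length along each link and each edge of $H$, and links to hubs have length at least $\frac12$. The part of $P$ from $y$ to $z$ therefore has length at least $\rho(y,z)$.

The parts before $y$ and after $z$ are paths of $G$ whose edges have $\gamma\le\beta^*\le\beta$. Subtract their contributions from the total drop $\beta\ell(P)$. This gives
$$v^*(y)-v^*(z)\ge\beta\rho(y,z),$$
and $\beta$ is at least the final $\alpha$. The balances enforce the stated limit on payments.

It remains to perform Line 1 in time $\widetilde O(B)$. We may assume $\beta>0$, since otherwise any answer leads to the same action in Line 2. Replacing the part from $y$ to $z$ by two links of total length $\rho(y,z)$ shows that some steepest relaxed path has at most one hub.

We store in the hubs only the entries owned by closed vertices. Let $J$ consist of the relaxed graph's edges of $H$, together with the links from their closed endpoints to hubs. The open vertices have weight less than $2B$, so $J$ has size $\widetilde O(B)$.

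Consider a relaxed free path with at most one hub. If it uses no edge of $H$ between free vertices, it is described by two entries of a single node. The heap of keys gives the steepest path of this kind.

If it does use such an edge and has no hub, its whole interior lies in $J$. If it also has a hub, that hub lies in $J$. On each side of the hub, either all the free vertices lie in $J$, or there is just one and that side is described by an entry of the hub. In both cases the path appears in the graph of Lemma B.1.

Conversely, every path found from the heap or from Lemma B.1 corresponds to a relaxed path of the same gradient. The steeper of the two answers is thus the required path.

Each iteration except the last fixes or opens a vertex, and only $O(\sqrt n)$ vertices are opened. Building and maintaining the entries takes time $\widetilde O(m)$. The total is $\widetilde O(m+B(n'+\sqrt n))=\widetilde O(m+Bn')$. ∎
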